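# STEEPEST DESCENT APPROXIMATIONS FOR DEMICONTINUOUS ACCRETIVE OPERATORS IN $L_1$ AND $C(K)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be an everywhere defined, demicontinuous, strongly accretive operator which is bounded on bounded sets. It is proved that in the real spaces $L_1$, $L_\infty$ and $C(K)$ the equation $Ax=0$ has a unique solution, and that the steepest descent approximation converges strongly to it. The parameters need only tend to zero, have infinite sum, and lie below an explicit bound. The same holds in an arbitrary real Banach space if, in addition, $A$ maps convergent sequences into convex super weakly compact sets, or is norm continuous along lines.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$. We write $B(y,r)$ for the open ball with centre $y$ and radius $r$, and put

$$\partial\|w\|=\{\xi\in E^*:\ \|\xi\|\le 1,\ \xi(w)=\|w\|\}.$$

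The normalized duality mapping is then $Jw=\|w\|\,\partial\|w\|$. Throughout, $\varphi:[0,\infty)\to[0,\infty)$ is strictly increasing and *unbounded*, with $\varphi(0)=0$. An operator $A:E\to E$ is ***φ-strongly accretive*** if for all $x,y\in E$ there is $\xi\in\partial\|x-y\|$ with

$$\xi(Ax-Ay)\ge\varphi(\|x-y\|). \tag{1}$$

It is ***strongly accretive*** if (1) holds with $\varphi(t)=kt$, $k>0$, and ***accretive*** if (1) holds with $0$ on the right. We call $A$ ***bounded*** if it maps bounded sets to bounded sets, and ***demicontinuous*** if $Ay_m\to Ay$ weakly whenever $y_m\to y$ in norm.

Accretive operators go back to Browder [2] and Kato [17]. A strongly accretive $A:E\to E$ has a zero if it is continuous (Martin [19]), or if it is demicontinuous and $E^*$ is uniformly convex (see [9, §13]). The simplest way to compute the zero is the steepest descent approximation

$$x_{n+1}=x_n-c_nAx_n,\qquad n\ge0. \tag{2}$$

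Crandall and Pazy [8] made (2) converge for continuous operators on any Banach space, but their $c_n$ has to be found by a search at each step. Parameters prescribed in advance are available in uniformly smooth spaces. For bounded operators, the result of Xu, Zhang and Roach [23], as quoted in [4], reads as follows.

**Theorem XZR** Let $E$ be uniformly smooth and let $A:E\to E$ be bounded, demicontinuous and strongly accretive. Suppose that $c_n\to0$, $\sum c_n=\infty$, and each $c_n>0$ lies below a bound computed from $A$, $x_0$ and the modulus of smoothness of $E$. Then (2) converges strongly to the unique zero of $A$.

Related results are due to Reich [21] and to Xu and Roach [22]. Chidume [4] sought parameters which do not depend explicitly on the modulus of smoothness. He extended the theorem to φ-strongly quasi-accretive operators, under a further summability condition and still in uniformly smooth spaces.

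The later work known to us follows two lines. In uniformly smooth spaces, continuity can be dropped once a solution is known to exist (see e.g. [5]). In general spaces, one assumes Lipschitz or uniform continuity, or a condition such as $\|Ax_{n+1}-Ax_n\|\to0$ (see e.g. [6], [7]). Thus some uniform continuity is required either of $J$ or of $A$. Neither is available for a demicontinuous operator on $L_1$ or $C(K)$, although the integral and supremum norms are among the main reasons for studying accretivity outside Hilbert space.

In this paper we show that Theorem XZR holds in $L_1$, $L_\infty$ and $C(K)$, with a bound on $c_n$ in which the geometry of the space does not appear. The existence of the solution is part of the conclusion. The $L_1$ case follows from a theorem valid in every Banach space under an additional hypothesis on $A$. We do not know whether such a hypothesis can be omitted in every Banach space. Unlike [4], we use (1) for all pairs of points.

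The proof studies the asymptotic radius $\tau(p)=\limsup\|x_n-p\|$, a device due to Edelstein [12]. This function satisfies a differential inequality at the points where $A$ is norm continuous. These points are dense, but $\|Ap\|$ may be bounded away from zero on them (Remark 1). The main task is therefore to extend the inequality to all points. In $L_1$ we use a finite form of the double limit criterion of Grothendieck [15] and James [16]. In $C(K)$ we apply a category argument to the upper relaxed limit of the iterates, in the sense of Barles and Perthame [1].

We shall use the following facts about a convex Lipschitz function $\psi$ on $E$ (see [20]). The derivative

$$\psi'(y;v)=\inf_{s>0}\frac{\psi(y+sv)-\psi(y)}{s}=\max\{\xi(v):\xi\in\partial\psi(y)\}$$

is upper semicontinuous in $y$. It is sublinear in $v$, with the same Lipschitz constant as $\psi$. We also need the following lemma.

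**Lemma 1** (Ekeland [13]) Let $h$ be continuous and bounded below on a complete metric space $P$, and let $z_0\in P$, $\lambda>0$. Then there is $z\in P$ with $h(z)+\lambda\,\mathrm{dist}(z,z_0)\le h(z_0)$ and $h(z')\ge h(z)-\lambda\,\mathrm{dist}(z',z)$ for all $z'\in P$.

## 2. MAIN RESULTS

Let $A:E\to E$ be bounded and φ-strongly accretive, and let $x_0\in E$. Choose $R>0$ such that

$$\varphi(R)\ge M_0:=\sup\{\|Ay\|:\|y-x_0\|\le1\},$$

and set

$$T(x_0)=\big(1+\sup\{\|Ay\|:\|y-x_0\|\le R\}\big)^{-1}.$$

We consider real sequences $\{c_n\}$ satisfying:

(i) $0<c_n\le T(x_0)$ for all $n$;

(ii) $\sum_{n=0}^\infty c_n=\infty$;

(iii) $\lim_{n\to\infty}c_n=0$.

An example is $c_n=T(x_0)/(n+1)$.

**Theorem 1** Let $E$ be either

(a) the real space $C(K)$ with the supremum norm, where $K$ is a compact Hausdorff space; or

(b) a real Banach space isomorphic to a closed subspace of $L_1(\mu;X)$, where $\mu$ is any measure and $X$ is uniformly smooth.

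Let $A:E\to E$ be bounded, demicontinuous and φ-strongly accretive. Then $Ax=0$ has a unique solution $x^*$. For every $x_0\in E$ and every $\{c_n\}$ satisfying (i)–(iii), the sequence (2) converges strongly to $x^*$.

Part (a) includes $L_\infty(\mu)$ and the bounded uniformly continuous functions on $\mathbb R^m$. Part (b) includes $L_1(\mu)$, the Sobolev spaces $W^{k,1}$ and the uniformly smooth spaces, each under any equivalent norm.

Call a bounded convex set $C\subseteq E$ ***super weakly compact*** if, for every free ultrafilter $\mathcal U$ on $\mathbb N$, the set $C_{\mathcal U}$ is relatively weakly compact in the ultrapower $E_{\mathcal U}$ (cf. [3]; we do not require $C$ to be closed). This property is preserved by translations and isomorphisms. It is unchanged if $E$ is replaced by a closed subspace containing $C$. We say that $A$ satisfies ***Condition S*** if the convex hull of $\{Ay_m\}$ is super weakly compact for every convergent sequence $\{y_m\}$.

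**Theorem 2** Let $E$ be an arbitrary real Banach space and let $A:E\to E$ be bounded, demicontinuous and φ-strongly accretive. Suppose that $A$ satisfies Condition S, or that its restriction to every line is norm continuous. Then the conclusions of Theorem 1 hold.

We need four more lemmas. The first is standard.

**Lemma 2** Let $E$ be separable, let $Z$ be a metric Baire space and let $F:Z\to E$ be demicontinuous. For $\varepsilon>0$ let $O_\varepsilon$ be the union of the open sets $D\subseteq Z$ with $\operatorname{diam}F(D)\le\varepsilon$. Then $O_\varepsilon$ is dense. Hence $F$ is norm continuous at each point of a dense $G_\delta$ set.

**Proof.** Cover $E$ by countably many closed balls of radius $\varepsilon/2$. They are weakly closed, so their inverse images are closed. By Baire's theorem the interiors of these inverse images have dense union. ∎

The next lemma turns ascent along a demicontinuous field into descent along the opposite field. This is not automatic, since $\psi$ need not be differentiable.

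**Lemma 3** Let $E$ be separable and let $\psi:E\to\mathbb R$ be convex, Lipschitz and bounded below. Let $U=B(y_0,r)$ and let $F:U\to E$ be demicontinuous, with $\|Fy\|\le M$ on $U$. If $\psi'(y;Fy)\ge a>0$ for all $y\in U$, then

$$\psi'(y;-Fy)\le-a\quad\text{for all }y\in U, \tag{3}$$

and $\psi(y_0)-\inf\psi\ge ar/M$.

**Proof.** We may assume that $\psi$ is 1-Lipschitz. Suppose (3) fails. Then for some $\varepsilon\in(0,M)$ the set

$$Z_0=\{y\in U:\psi'(y;-Fy)>b_0\},\qquad b_0=-a+4\varepsilon,$$

is nonempty. Lemma 2, applied to $\overline{Z_0}\cap U$, gives an open set $D\subseteq U$ which meets $Z_0$ and satisfies $\operatorname{diam}F(Z_0\cap D)\le\varepsilon$.

Fix $p\in Z_0\cap D$, and put $v=Fp$ and $b=\psi'(p;-v)>b_0$. Choose $\xi\in\partial\psi(p)$ with $\xi(v)=-b$, and set

$$\theta=\frac{\varepsilon}{2M},\qquad \gamma=\frac{\theta(b-b_0)}4,\qquad Gy=(1-\theta)v+\theta Fy.$$

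Then $\|Gy-v\|\le\varepsilon$ and $\|Gy\|\le M$. By upper semicontinuity and demicontinuity there is $t_0>0$ such that every $y$ with $\|y-p\|\le2Mt_0$ lies in $D$ and satisfies

$$\psi'(y;-v)\le b+\gamma,\qquad \xi(Gy)\le-b+\gamma. \tag{4}$$

Consider a pair $(t,y)$ with

$$0<t\le t_0,\qquad\|y-p+tv\|\le\varepsilon t, \tag{5}$$

and put $w=(p-y)/t$. Then $\|w-v\|\le\varepsilon$, and

$$\psi'(y;w)\le\frac{\psi(p)-\psi(y)}t\le\xi(w)\le-b+\varepsilon .$$

If $y$ belonged to $Z_0$, we would have $\|Fy-w\|\le2\varepsilon$, and so $\psi'(y;Fy)\le-b+3\varepsilon<a$. This is excluded, and therefore $\psi'(y;-Fy)\le b_0$.

Let $g(y)=\psi(y)-\psi(p)-\xi(y-p)\ge0$. By (4) and sublinearity, every pair (5) satisfies

$$g'(y;-Gy)\le(1-\theta)(b+\gamma)+\theta b_0-b+\gamma\le-2\gamma. \tag{6}$$

Put $h(t,y)=g(y)+\gamma t$, and choose $t_1\in(0,t_0)$ with $h(t_1,p-t_1v)<\gamma t_0$. The set $P$ of pairs (5) with $t\ge t_1$ is complete for the metric $|t-t'|+\|y-y'\|$. Apply Lemma 1 to $h$ on $P$, starting from $(t_1,p-t_1v)$, with $\lambda<\gamma/(1+M)$.

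The resulting pair $(t,y)$ has $\gamma t\le h(t,y)<\gamma t_0$, so $t<t_0$. Hence $(t+s,y-sGy)\in P$ for small $s>0$. By (6), the right derivative of $h$ along this segment at $s=0$ is at most $-\gamma<-\lambda(1+M)$. This contradicts Lemma 1 and proves (3).

If the last assertion were false, we could choose $\lambda$ with $(\psi(y_0)-\inf\psi)/r<\lambda<a/M$. Lemma 1 would then give $y\in U$ with $\psi'(y;-Fy)\ge-\lambda M>-a$, contrary to (3). ∎

For $\|\xi\|\le1$ put

$$\Delta_\xi(w)=\|w\|-\xi(w).$$

This is nonnegative, convex, positively homogeneous and 2-Lipschitz in $w$, and it is affine in $\xi$. The following lemma takes the place of the uniform continuity of $J$.

**Lemma 4** Let $E$ be separable and let $A:E\to E$ be demicontinuous and φ-strongly accretive. Suppose that $\|Ax-Ay\|\le M$ for $y\in B(y_0,r)$, that $\|\xi\|\le1$, and that $\Delta_\xi(x-y_0)<\varepsilon r/M$. Then there is $y\in B(y_0,r)$ with

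$$\xi(Ax-Ay)>\varphi(\|x-y\|)-\varepsilon .$$

**Proof.** Let $\psi(y)=\Delta_\xi(x-y)$ and $Fy=Ay-Ax$. By (1),

$$\psi'(y;Fy)\ge\varphi(\|x-y\|)-\xi(Ax-Ay).$$

If no such $y$ existed, the right side would be at least $\varepsilon$ throughout the ball. Lemma 3 would then give $\psi(y_0)\ge\varepsilon r/M$. ∎

**Lemma 5** Let $K$ be a compact metric space and let $g:K\to\mathbb R$ be bounded and upper semicontinuous. For $q\in C(K)$ let $\psi(q)=\max(g-q)$, and let $\operatorname{Max}(q)$ be the set where this maximum is attained. Let $U\subseteq C(K)$ be open and let $F:U\to C(K)$ be demicontinuous. Suppose that $\psi'(q;Fq)\ge a$ for all $q$ in a dense open subset $O$ of $U$. Then

$$-(Fq)(t)\ge a \tag{7}$$

for all $q\in U$ and all $t\in\operatorname{Max}(q)$.

**Proof.** Let $K_g$ denote $K$ with the metric $\mathrm{dist}(t,t')+|g(t)-g(t')|$. It is homeomorphic to the graph of $g$. This graph is the intersection of the closed set $\{(t,s):s\le g(t)\}$ with the open sets $\{(t,s):s>g(t)-1/m\}$. Hence it is a $G_\delta$ subset of $K\times\mathbb R$, and $K_g$ is a Baire space. We make three observations.

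(α) If $t\in\operatorname{Max}(q)$ and $\eta>0$, then $\operatorname{Max}(q+\eta\,\mathrm{dist}(\cdot,t))=\{t\}$.

(β) If $\operatorname{Max}(q)=\{t\}$, $q_m\to q$ and $t_m\in\operatorname{Max}(q_m)$, then $t_m\to t$ in $K_g$. Indeed, by upper semicontinuity every cluster point of $\{t_m\}$ in $K$ belongs to $\operatorname{Max}(q)$. Also $g(t_m)=\psi(q_m)+q_m(t_m)\to g(t)$.

(γ) Let $Q\subseteq K$ be closed and nonempty, let $g|_Q$ be continuous, and let $g-q>\psi(q)-\delta$ on $Q$. Then $Q\subseteq\operatorname{Max}(q')$ for some $q'$ with $\|q'-q\|\le\delta$.

To prove (γ), put $g_1=g-\psi(q)\le q$. The function $f_1=\max\{g_1,q-\delta\}$ is upper semicontinuous. The function $f_2$, equal to $g_1$ on $Q$ and to $q$ elsewhere, is lower semicontinuous, and $f_1\le f_2$. By the insertion theorem [14, 1.7.15] there is a continuous $q'$ with $f_1\le q'\le f_2$. It has the required properties.

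We now prove (7) in three stages.

First let $q\in O$. By (α) and demicontinuity we may assume that $\operatorname{Max}(q)=\{t\}$. For $t_s\in\operatorname{Max}(q+sFq)$ we have

$$sa\le\psi(q+sFq)-\psi(q)\le-s(Fq)(t_s).$$

Divide by $s$, let $s\to0^+$ and use (β). This gives (7).

Next, for open $D\subseteq U$ put $\operatorname{Max}(D)=\bigcup_{q\in D}\operatorname{Max}(q)$. By (γ), applied to single points, this set is open in $K_g$. By (α) and (β), its open subset $\operatorname{Max}(D\cap O)$ is dense in it. Thus $\operatorname{Max}(D)\setminus\operatorname{Max}(D\cap O)$ is nowhere dense in $K_g$. Remove these sets for all $D$ in a countable base of $U$. There remains a dense set $K_0\subseteq K_g$. If $q\in U$ and $t\in K_0\cap\operatorname{Max}(q)$, then $q$ is a limit of points $q_m\in O$ with $t\in\operatorname{Max}(q_m)$. By demicontinuity, (7) holds for such $q$ and $t$.

Finally let $q\in U$ and $t\in\operatorname{Max}(q)$ be arbitrary. Choose $t_m\in K_0$ with $t_m\to t$ in $K_g$. The sets $Q_m=\{t,t_m,t_{m+1},\dots\}$ are compact in $K_g$. Hence they are closed in $K$, and $g$ is continuous on each of them. By (γ) there are $q_m\to q$ with $Q_m\subseteq\operatorname{Max}(q_m)$. For large $m$ we have $q_m\in U$, and so $-(Fq_m)(t_l)\ge a$ for all $l\ge m$. Let $l\to\infty$, using $Fq_m\in C(K)$. Then let $m\to\infty$, using demicontinuity. This gives (7). ∎

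**Proof of Theorem 1(a) and Theorem 2.** Uniqueness follows from (1).

We first reduce to separable spaces. The smallest $A$-invariant rational vector subspace containing $x_0$ is countable. Its closure is weakly closed, and hence is $A$-invariant by demicontinuity. We replace $E$ by this closure. If $E=C(K)$, we use instead the smallest $A$-invariant rational subalgebra containing $x_0$ and $1$. Its closure is, by the Stone–Weierstrass theorem, the space of continuous functions on a compact metric space. So we may assume that $E$ is separable and, in Theorem 1(a), that $K$ is metric.

**Claim 1** $\|x_n-x_0\|\le R$ for all $n$.

Assume this for $n$, and put $y=x_0+c_nAx_n$. Then $\|y-x_0\|\le1$ by (i), and $x_n-y=x_{n+1}-x_0$. With $\xi$ given by (1) for the pair $x_n,y$, we obtain

$$\|x_{n+1}-x_0\|=\xi(x_n-x_0)-c_n\xi(Ax_n)\le R+c_n\big[M_0-\varphi(\|x_{n+1}-x_0\|)\big].$$

This is impossible if $\|x_{n+1}-x_0\|>R$. The claim follows by induction. In particular $M_1=\sup_n\|Ax_n\|$ is finite.

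**Claim 2** Let $V:E\to\mathbb R$ be convex and 1-Lipschitz, and put $\ell=\limsup V(x_n)$. Let $v\in E$, $a\in\mathbb R$ and $\delta>0$. Suppose that whenever

$$V(x_n)\ge\ell-\delta\quad\text{and}\quad\|x-x_n\|\le\delta, \tag{8}$$

there is $\xi\in\partial V(x)$ with $\xi(Ax_n-v)\ge a$. Then

$$\limsup_{n\to\infty}V(x_n-sv)\ge\ell+sa\qquad\text{for all }s>0.$$

The left side is convex in $s$ and equals $\ell$ at $s=0$. It therefore suffices to consider $s$ with $2s(M_1+\|v\|)<\delta$.

Let $m\to\infty$ along a subsequence on which $V(x_m)\to\ell$. Put $s_n=\sum_{i=n}^{m-1}c_i$, and let $k$ be the largest index with $s_k\ge s$. By (ii) and (iii), $k\to\infty$ and $s_k\to s$. The points $w_n=x_n-s_nv$ satisfy

$$w_n-w_{n+1}=c_n(Ax_n-v).$$

For large $m$ and $k\le n<m$, condition (8) holds with $x=w_{n+1}$. Hence $V(w_n)\ge V(w_{n+1})+c_na$. Summation gives $V(x_k-s_kv)\ge V(x_m)+s_ka$, and the claim follows.

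Now put

$$\tau(p)=\limsup_{n\to\infty}\|x_n-p\|.$$

This function is convex and 1-Lipschitz. We shall show that $\inf\tau=0$. **Assume, to the contrary, that $\inf\tau=4d>0$**, and put $\kappa=\varphi(d)>0$. Let $O_\varepsilon$ be the dense open sets given by Lemma 2 for $A$.

**Claim 3** $\tau'(q;Aq)\ge\kappa-\varepsilon$ for all $q\in O_\varepsilon$.

Take $V=\|\cdot-q\|$ and $v=Aq$. Choose $\delta\in(0,d)$ such that $\|Ay-Aq\|\le\varepsilon$ for $\|y-q\|\le\delta$. Given (8), put $y=q+x_n-x$. Then $x_n-y=x-q$, and this vector has norm at least $d$. By (1), some $\xi\in\partial V(x)$ satisfies $\xi(Ax_n-Ay)\ge\kappa$. Thus $\xi(Ax_n-v)\ge\kappa-\varepsilon$, and Claim 2 applies.

**Claim 4** For every $p\in E$ and $s>0$,

$$\tau(p+sAp)\ge\tau(p)+s\kappa. \tag{9}$$

Fix $p$. By Lemma 2 and Baire's theorem, there is $u\in E$ such that $A$ is norm continuous at $p+\sigma u$ for every rational $\sigma>0$.

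**Case 1** $A$ is norm continuous on lines.

By Claim 3, (9) holds at each point $p+u/m$. Let $m\to\infty$.

**Case 2** $E=C(K)$.

We have $\tau=\max\{\psi,\psi_-\}$, where

$$\psi(q)=\limsup_n\max_K(x_n-q),\qquad\psi_-(q)=\limsup_n\max_K(q-x_n).$$

Replacing $Ax$, $x_n$, $p$ by $-A(-x)$, $-x_n$, $-p$ if necessary, we may assume that $\tau(p)=\psi(p)$. The function

$$g(t)=\lim_{m\to\infty}\ \sup\{x_n(t'):n\ge m,\ \mathrm{dist}(t',t)<1/m\}$$

is bounded and upper semicontinuous. By compactness, $\psi(q)=\max(g-q)$.

On the open set $U=\{\psi>\psi_-\}$ we have $\tau=\psi$, and $U$ contains $p-\eta$ for each constant $\eta>0$. Take $t\in\operatorname{Max}(p)=\operatorname{Max}(p-\eta)$. Claim 3 and Lemma 5 give

$$-\big(A(p-\eta)\big)(t)\ge\kappa-\varepsilon .$$

Letting $\eta,\varepsilon\to0$ we get $-(Ap)(t)\ge\kappa$. Hence

$$\tau(p+sAp)\ge g(t)-p(t)-s(Ap)(t)\ge\tau(p)+s\kappa .$$

**Case 3** $A$ satisfies Condition S.

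We shall apply Claim 2 to an average of distances from points which approach $p$ at widely separated scales. After a translation we may assume that $p=0$. Put

$$v=A0,\qquad \bar Ay=Ay-v,\qquad R_1=\sup_n\|x_n\|\ge4d.$$

Let $M\ge\max\{1,\kappa\}$ be a bound for $\|Ay-Ay'\|$ when $y,y'\in B(0,R_1+2)$. Fix $0<\varepsilon<\min\{1,d/2\}$.

*Step 1.* There are $0<\rho\le\min\{1,d\}$ and an integer $N$ such that no vectors $z_1,\dots,z_N\in\operatorname{co}\bar A(B(0,\rho))$ and functionals $\xi_1,\dots,\xi_N$ of norm at most one satisfy

$$\xi_i(z_j)\ge-3\varepsilon\quad(i<j),\qquad\xi_i(z_j)\le-4\varepsilon\quad(i\ge j). \tag{10}$$

Otherwise such a system exists with $\rho=1/N$ for every large $N$. Each system involves the values of $A$ at finitely many points, and all these points can be listed as one sequence tending to $0$. By Condition S, all the vectors lie in one super weakly compact set $C$.

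Passing to an ultrapower, we obtain infinite sequences $z_j\in C_{\mathcal U}$ and $\xi_i\in(E_{\mathcal U})^*$, with $\|\xi_i\|\le1$, which satisfy (10). Let $z$ be a weak cluster point of $\{z_j\}$ and $\xi$ a weak* cluster point of $\{\xi_i\}$. The first inequality gives $\xi_i(z)\ge-3\varepsilon$ for all $i$, so $\xi(z)\ge-3\varepsilon$. The second gives $\xi(z_j)\le-4\varepsilon$ for all $j$, so $\xi(z)\le-4\varepsilon$. This is a contradiction.

*Step 2.* Fix an integer $L\ge2MN/\varepsilon$. We choose positive rational multiples $u_1,\dots,u_L$ of $u$ recursively.

Suppose that $u_i$ has been chosen for $i<j$. As $\sigma\to0$, the vector $(\bar A(\sigma u_i))_{i<j}$ tends weakly to zero in $E^{j-1}$. By Mazur's theorem there are a finite set $\Sigma_j$ of rationals in $(0,\rho/(2R_1))\subseteq(0,1)$ and weights $\alpha_{j\sigma}\ge0$, with $\sum_{\sigma\in\Sigma_j}\alpha_{j\sigma}=1$, such that

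$$\Big\|\sum_{\sigma\in\Sigma_j}\alpha_{j\sigma}\bar A(\sigma u_i)\Big\|\le\varepsilon\qquad(i<j). \tag{11}$$

By the choice of $u$, there is $b_j\in(0,1)$ such that

$$\|Ay-A(\sigma u_i)\|\le\varepsilon\qquad\big(y\in B(\sigma u_i,b_j),\ i<j,\ \sigma\in\Sigma_j\big). \tag{12}$$

For $j=1$, conditions (11) and (12) are void. Now choose $r_j>0$, and then $u_j$, such that

$$r_j<\min\Big\{\frac\rho2,\frac{\varepsilon b_j}{4M}\Big\},\qquad\|u_j\|<\frac{\varepsilon}{4M}\min_{k\le j}r_k .$$

When the recursion is complete, take

$$0<\delta<\frac{\varepsilon}{4M}\min_{k\le L}r_k,\qquad V(x)=\frac1L\sum_{i=1}^L\|x-u_i\| .$$

Then $\delta<\varepsilon$, and $|V(x)-\|x\||\le\varepsilon$ for all $x$.

*Step 3.* Let $n$ and $x$ satisfy (8) for this $V$ and $\delta$. Then $\|x_n\|\ge4d-3\varepsilon\ge2d$. Choose $\xi_i\in\partial\|x-u_i\|$ for $i=1,\dots,L$, and form the convex sets

$$C_j=\sum_{\sigma\in\Sigma_j}\alpha_{j\sigma}\operatorname{co}\bar A\big(B(\sigma x_n,r_j)\big)\ \subseteq\ \operatorname{co}\bar A(B(0,\rho)).$$

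Let $i<j$, $\sigma\in\Sigma_j$ and $y\in B(\sigma x_n,r_j)$. Since $\Delta_{\xi_i}(\sigma x-\sigma u_i)=0$, we have

$$\Delta_{\xi_i}(y-\sigma u_i)\le2(r_j+\delta)<\varepsilon b_j/M .$$

Lemma 4 gives $y'\in B(\sigma u_i,b_j)$ with $\xi_i(Ay-Ay')>-\varepsilon$. By (12), it follows that $\xi_i(\bar Ay)\ge\xi_i(\bar A(\sigma u_i))-2\varepsilon$. Averaging and using (11), we obtain

$$\xi_i(z)\ge-3\varepsilon\qquad(z\in C_j,\ i<j). \tag{13}$$

Next let $\xi$ be any convex combination of $\xi_j,\dots,\xi_L$. For $\sigma\in\Sigma_j$,

$$\Delta_\xi(x_n-\sigma x_n)\le\Delta_\xi(x_n)\le2\big(\delta+\max_{i\ge j}\|u_i\|\big)<\varepsilon r_j/M .$$

Every point of $B(\sigma x_n,r_j)$ is at distance at least $2d-\rho\ge d$ from $x_n$. Lemma 4 therefore gives $y_\sigma$ in this ball with $\xi(Ax_n-Ay_\sigma)>\kappa-\varepsilon$. Averaging over $\sigma$, we find $z\in C_j$ with $\xi(\bar Ax_n-z)>\kappa-\varepsilon$.

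It follows that the convex set

$$\big\{\big(\xi_i(\bar Ax_n-z)\big)_{i\ge j}:z\in C_j\big\}\subseteq\mathbb R^{L-j+1}$$

meets the open orthant in which all coordinates exceed $\kappa-\varepsilon$. Indeed, a separating functional would have nonnegative coefficients, and after normalization it would give a convex combination $\xi$ for which no such $z$ exists. Thus there is $z_j\in C_j$ with

$$\xi_i(z_j)<\xi_i(\bar Ax_n)-\kappa+\varepsilon\qquad(i\ge j). \tag{14}$$

Let $I$ be the set of indices $i$ with $\xi_i(\bar Ax_n)\le\kappa-5\varepsilon$. By (13) and (14), the inequalities (10) hold for $i,j\in I$. By Step 1, $I$ has fewer than $N$ elements. Hence the functional $\bar\xi=L^{-1}\sum_i\xi_i\in\partial V(x)$ satisfies

$$\bar\xi(Ax_n-v)\ge\kappa-5\varepsilon-\frac{2MN}{L}\ge\kappa-6\varepsilon .$$

Claim 2 now gives $\tau(sv)+\varepsilon\ge\tau(0)-\varepsilon+s(\kappa-6\varepsilon)$ for all $s>0$. Letting $\varepsilon\to0$ we obtain (9). This proves Claim 4.

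**Claim 5** The sequence $\{x_n\}$ converges to a zero of $A$.

By Claim 1, $\tau(p)\ge\|p-x_0\|-R$. So the set $\{\tau\le4d+1\}$ is bounded. Let $M_2>0$ be a bound for $\|A\|$ on its 1-neighbourhood. By Claim 4, $\tau'(p;Ap)\ge\kappa$ everywhere. Lemma 3, with $r=1$, then gives

$$\tau(p)-4d\ge\kappa/M_2\qquad\text{whenever }\tau(p)\le4d+1.$$

This contradicts $\inf\tau=4d$. Our assumption was therefore false, and $\inf\tau=0$.

Since $\limsup_{n,m}\|x_n-x_m\|\le2\tau(p)$ for every $p$, the sequence converges to some $x^*$. For $f\in E^*$ the series $\sum c_nf(Ax_n)$ converges by (2), while $f(Ax_n)\to f(Ax^*)$. Condition (ii) forces $f(Ax^*)=0$. Hence $Ax^*=0$. This completes the proof of Theorem 1(a) and Theorem 2. ∎

**Proof of Theorem 1(b).** We verify Condition S. Let $\{y_m\}$ converge, and regard $\{Ay_m\}$ as a weakly convergent sequence in $L_1(\mu;X)$. It is supported by a σ-finite set. After a change of density we may therefore assume that $\mu$ is a probability measure.

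Relatively weakly compact subsets of $L_1(\mu;X)$ are uniformly integrable [11, Ch. IV, §2]. So, by truncation, for each $\varepsilon>0$ there is $\lambda$ such that

$$C=\operatorname{co}\{Ay_m\}\subseteq\lambda B_2+\varepsilon B_1,$$

where $B_k$ is the closed unit ball of $L_k(\mu;X)$. The space $L_2(\mu;X)$ is uniformly smooth [18, §1.e], so its ultrapowers are reflexive. Hence, for every $\varepsilon>0$, the set $C_{\mathcal U}$ lies within distance $\varepsilon$ of a weakly compact set. By a lemma of Grothendieck [10, Ch. XIII], any such set is relatively weakly compact. Theorem 2 now applies. ∎

**Corollary** Let $E$ be the real space $L_p(\mu)$, $1\le p\le\infty$, or $C(K)$. Let $A:E\to E$ be bounded, demicontinuous and φ-strongly accretive. For every $f\in E$ the equation $Ax=f$ has a unique solution. It is the strong limit of

$$x_{n+1}=x_n-c_n(Ax_n-f)$$

for every $x_0$ and every $\{c_n\}$ satisfying (i)–(iii), with $T(x_0)$ computed for $A-f$.

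**Proof.** Apply Theorem 1 to $A-f$. ∎

**Remark 1** In $L_1$ the operators of Theorem 1 can be far from continuous. Let $G$ be the Green operator of $-d^2/dt^2$ on $[0,1]$ with zero boundary values. For $x\in L_1[0,1]$ let $Hx$ be the maximizer of

$$\int xf-\tfrac12\int f\,Gf\qquad\text{over }\{f\in L_\infty:|f|\le1\}.$$

The functional is weak* continuous on this set and strictly concave. So the maximizer exists, is unique, and depends demicontinuously on $x$. It is characterized by $f\,(x-Gf)=|x-Gf|$ almost everywhere.

Let $f=Hx$, $f'=Hx'$ and $y=G(f-f')$. The characterization gives $(f-f')(x-x'-y)\ge0$. Therefore

$$\int(f-f')\operatorname{sgn}(x-x')\ge\int(-y'')\operatorname{sgn}y\ge0 .$$

Thus $A=I+H$ is bounded, demicontinuous and strongly accretive, and $A0=0$.

Suppose that $|Hx|\le1-\eta$ on a set $S$ of positive measure, where $\eta>0$. With $r_m$ the Rademacher functions, we have

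$$H\big(x+\eta\,G(1_Sr_m)\big)=Hx+\eta1_Sr_m,\qquad G(1_Sr_m)\to0 .$$

So $A$ is discontinuous at $x$. At every point of continuity, therefore, $\|Hx\|=1$ and $\|Ax\|\ge\max\{\|x\|,1-\|x\|\}\ge\frac12$. The iteration converges although no point of continuity is even an approximate solution.

**Remark 2** Discontinuity at the solution also occurs in $C(K)$. On the space of convergent sequences put

$$(Hx)(m)=\min\Big\{1,\ m\big(x(m)-\sup_{l\ne m}x(l)\big)^+\Big\}.$$

Each coordinate is continuous in $x$, and at most one is nonzero. Hence $H$ is demicontinuous. Evaluation at a point of $\mathbb N\cup\{\infty\}$ where $|x-y|$ is maximal shows that $I+H$ is strongly accretive. Its zero is $0$, and $H(e_m/m)=e_m$ for the unit vectors $e_m$.

**Remark 3** In contrast with the uniformly smooth case, demicontinuity cannot be dropped from Theorem 1, even when a solution exists. On $\mathbb R^2$ with the maximum norm, which is covered by both (a) and (b), let

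$$A(a,b)=\big(a-\chi(b-a),\ b-\chi(a-b)\big).$$

For any nondecreasing $\chi$ with $\chi(0)=0$, this operator is strongly accretive with $k=1$, and $A0=0$.

Take $\chi=1_{(0,\infty)}$, $x_0=(\sqrt2,0)$ and $c_n=1/(n+m+1)$, where $m$ is any positive integer. Each step adds $1$ to the smaller coordinate of $(n+m)x_n$. The two coordinates always differ by at least $\mathrm{dist}(m\sqrt2,\mathbb Z)>0$. Hence $x_n\to(\frac12,\frac12)$, which is not the solution.

Nor can the weak topology of $\ell_\infty$ be replaced by the weak* topology. Let $A$ act on the $l$-th pair of coordinates by the same formula, with $\chi(s)=\min\{1,ls^+\}$. This operator is bounded, strongly accretive and norm-to-weak* continuous. Start from $(\sqrt2,0,\sqrt2,0,\dots)$. For each $n$, all pairs with sufficiently large $l$ follow the preceding example up to step $n$. Thus $\liminf\|x_n\|\ge\frac12$.
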